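# Proximity control without null-step safeguards in bundle methods for convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal bundle methods for minimizing a convex function $f:\mathbb R^N\to\mathbb R$ restrict the growth of the proximity weight at null steps, because summable stepsizes could halt them at a nonoptimal point. We show that the restriction can be dispensed with if the weights are bounded away from zero and iteration $k$ retains the active linearizations and the $L_k$ latest ones, where $L_k\to\infty$ arbitrarily slowly. Global convergence then holds when Kiwiel's interpolation formula is applied at every iteration with no test. It also holds when the weight is multiplied by a constant $\gamma\ge1$ at every null step and halved at every serious step. With subgradient selection and bounded storage, these rules still cannot produce infinitely many consecutive null steps at a nonoptimal point. Examples show that rules of this kind can fail with subgradient aggregation, with any fixed number of recent linearizations, and in Hilbert space.

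*Key words:* Nondifferentiable minimization, convex programming, bundle methods, proximity control, trust regions.

## 1. Introduction

We consider the minimization of a convex function $f:\mathbb R^N\to\mathbb R$, given an oracle that returns $f(y)$ and one subgradient $g(y)\in\partial f(y)$, and hence the linearization
$$\bar f(x;y)=f(y)+\langle g(y),x-y\rangle .$$
A proximal bundle method maintains a center $x^k$, a weight $u^k>0$ and a model $\hat f^k$, which is a maximum of past linearizations. Its trial point is
$$y^{k+1}=\operatorname{argmin}\{\hat f^k(x)+u^k|x-x^k|^2/2:\ x\in\mathbb R^N\}.\tag{1.1}$$
The center moves to $y^{k+1}$ (a serious step) if the ratio $\rho^k$ of actual to predicted descent is large enough. Otherwise only the model and the weight may change (a null step).

Kiwiel [7] derived by quadratic interpolation the weight
$$u_{\rm int}^{k+1}=2u^k(1-\rho^k).\tag{1.2}$$
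This formula asks for a larger weight after every null step, but his method does not always grant the request. It first checks that the error of the new linearization exceeds an estimate of the variation of $f$ on a unit ball [7, (2.17)], and his treatment of unbounded weights rests on this test.

Later methods take similar precautions. Schramm and Zowe [13] also test the linearization error. Hiriart-Urruty and Lemaréchal [4, Section XV.3] require $\sum_k u^{k-1}/(u^k)^2=\infty$ along an infinite run of null steps. Noll, Prot and Rondepierre [12] and Apkarian, Noll and Ravanbod [1] use a second ratio, and Monteiro and Zhang [10] use a test involving the target accuracy. The concern is that if every null step multiplies $u^k$ by a fixed factor, then the stepsizes $1/u^k$ are summable, and the scale of the subproblem may shrink faster than the model improves.

We ask whether the precaution is needed. Does the method converge if (1.2) is simply used at every iteration, or if the weight is driven by $\rho^k$ alone, as the trust region is in smooth optimization? We have not found this question in the literature.

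The answer depends on what is stored and on the dimension. We study a class of rules that keep $u^k\ge u_{\min}>0$ and may raise the weight at any null step, by a bounded factor or by (1.2), without any test.

1. Suppose that the active linearizations and the $L_k$ latest ones are kept, where $L_k\to\infty$, and that a fixed number of consecutive very successful steps lowers the weight by a fixed factor (down to $u_{\min}$). Then $f(x^k)\downarrow\inf f$, and $\{x^k\}$ converges to a minimizer if one exists (Theorem 4.3). The values also converge for the analogous trust region method (Theorem 5.3).
2. With subgradient selection and bounded storage, an infinite run of null steps occurs only at a minimizer. Global convergence follows if the weights chosen after serious steps are bounded (Theorem 5.2).
3. The second result fails for subgradient aggregation, and the first fails for every constant $L_k$, both for polyhedral functions of two variables. In $\ell^2$ the method can fail even if all linearizations are kept, and in $\mathbb R^N$ it can make exponentially many (in $N$) consecutive null steps (Section 7).

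The first result comes from a property of convex functions that involves no algorithm (Theorem 3.2). Suppose a sequence of points with bounded subgradients moves by $O(t_k)$ at step $k$, where $t_k$ is bounded and falls by at most a constant factor per step. Then the $L_k$ latest linearizations predict the next value of $f$ to within $\varepsilon t_k$, except on a set of steps of density zero.

Section 2 states the method, Section 3 proves the density theorem, and Section 4 deduces convergence. Bounded storage and trust regions are treated in Section 5, and related work in Section 6. Section 7 contains the examples and Section 8 concludes.

Throughout, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the Euclidean inner product and norm, $|J|$ is the cardinality of a finite set $J$, and $X=\operatorname{Argmin}f$. A set $E$ of positive integers has *density zero* if $|E\cap\{1,\dots,n\}|/n\to0$.

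## 2. Derivation of the method

We keep the framework of [7] and change the conditions on the weights. Let $g^j=g(y^j)$ and
$$\hat f^k(x)=\max\{\bar f(x;y^j):j\in J^k\},\qquad \alpha_j^k=f(x^k)-\bar f(x^k;y^j)\ge0,$$
where $J^k\subset\{1,\dots,k\}$. The dual of (1.1) is
$$w^k=\min\Big\{\frac1{2u^k}\Big|\sum_{j\in J^k}\lambda_jg^j\Big|^2+\sum_{j\in J^k}\lambda_j\alpha_j^k:\ \lambda\ge0,\ \sum_{j\in J^k}\lambda_j=1\Big\}.\tag{2.1}$$
For a solution $\lambda^k$, let $\hat J^k=\{j:\lambda_j^k>0\}$ index the *active* linearizations, and put
$$(p^k,\tilde\alpha^k)=\sum_j\lambda_j^k(g^j,\alpha_j^k),\qquad d^k=y^{k+1}-x^k,\qquad v^k=\hat f^k(y^{k+1})-f(x^k).$$
The optimality conditions give (see [7, Section 2])
$$d^k=-p^k/u^k,\qquad -u^kv^k=|p^k|^2+u^k\tilde\alpha^k,\tag{2.2}$$
$$u^k|v^k|\le u^k\alpha_j^k+\langle g^j,p^k\rangle\quad\text{for } j\in J^k,\ \text{with equality for } j\in\hat J^k,\tag{2.3}$$
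$$f(x)\ge f(x^k)+\langle p^k,x-x^k\rangle-\tilde\alpha^k\quad\text{for all }x.\tag{2.4}$$
Thus $v^k\le0$, and $v^k=0$ implies $x^k\in X$. If $v^k<0$, the descent ratio and the model error are
$$\rho^k=\frac{f(y^{k+1})-f(x^k)}{v^k},\qquad e^k=f(y^{k+1})-\hat f^k(y^{k+1})=(1-\rho^k)|v^k|.\tag{2.5}$$

**Algorithm 2.1.**

*Step 0 (Initialization).* Choose $x^1\in\mathbb R^N$, $m_L\in(0,\frac12)$, $\gamma\ge1$ and $u^1\ge u_{\min}>0$. Put $y^1=x^1$, $J^1=\{1\}$ and $k=1$.

*Step 1 (Direction finding).* Compute $y^{k+1}$ and a solution $\lambda^k$ of (2.1) with $|\hat J^k|\le N+1$.

*Step 2 (Stopping criterion).* Stop if $v^k=0$.

*Step 3 (Descent test).* Put $x^{k+1}=y^{k+1}$ if $\rho^k\ge m_L$ (serious step), and $x^{k+1}=x^k$ otherwise (null step).

*Step 4 (Selection).* Choose $J^{k+1}$ with $\hat J^k\cup\{k+1\}\subset J^{k+1}\subset J^k\cup\{k+1\}$.

*Step 5 (Weight updating).* Choose
$$u_{\min}\le u^{k+1}\le\max\{\gamma u^k,u_{\rm int}^{k+1}\},\tag{2.6}$$
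with $u^{k+1}\ge u^k$ after a null step. Replace $k$ by $k+1$ and return to Step 1.

Step 5 would permit doubling the weight at every iteration, however successful, so some further condition is needed. We say that the weights *recover* if there are an integer $q\ge1$ and numbers $m_R\in[m_L,1)$ and $\theta\in(0,1)$ such that
$$\rho^k,\dots,\rho^{k+q-1}\ge m_R\quad\Longrightarrow\quad u^{k+q}\le\max\{\theta u^k,u_{\min}\}.\tag{2.7}$$
This condition places no restriction on null steps. We say that the method has *growing memory* if there are integers $1\le L_k\le k$ with
$$\{k-L_k+1,\dots,k\}\subset J^k\quad\text{and}\quad L_k\to\infty.\tag{2.8}$$
The growth may be arbitrarily slow, and if $L_{k+1}\le L_k+1$ one can keep $|J^k|\le N+1+L_k$.

The following rules satisfy Step 5 and (2.7).

* **Rule A.** $u^{k+1}=\max\{u_{\rm int}^{k+1},u_{\min}\}$ at every iteration.
* **Rule B.** $u^{k+1}=\max\{u^k/2,u_{\min}\}$ after a serious step, and $u^{k+1}=\gamma u^k$ after a null step.
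* **Rule C.** As Rule B, but with $u^{k+1}=u_{\rm int}^{k+1}$ after a null step.
* **Rule D.** Procedure 2.2 of [7], with its test (2.17) omitted.

Indeed, $u_{\rm int}^{k+1}>2(1-m_L)u^k>u^k$ at a null step, while $u_{\rm int}^{k+1}\le u^k/2$ if $\rho^k\ge\frac34$. Hence Rules A–C satisfy (2.7) with $q=1$, $m_R=\frac34$ and $\theta=\frac12$. Rule D interpolates at the second of two consecutive serious steps whose ratios pass its threshold. For it we take $q=2$ and $\theta=\frac12$, and let $m_R$ be the larger of that threshold and $\frac34$.

## 3. Frequency of large model errors

If the trial points are bounded and all linearizations are kept, then $e^k\to0$ by the compactness argument of Kelley [5]. We need information on $u^ke^k$, where $u^k$ may grow geometrically. We obtain it from the following combinatorial lemma.

Let $\varepsilon>0$ and $B\ge1$. An *$(\varepsilon,B)$-chain* in $\mathbb R^N$ is a family $\{(z_k,r_k,\ell_k)\}_{k\in S}$ indexed by a finite set $S$ of integers. Here $z_k\in\mathbb R^N$, $r_k>0$, and $\ell_k$ is an affine function with gradient $a_k$, $|a_k|\le1$. For all $j,k\in S$ we require
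$$r_j\le B^{|j-k|}r_k,\qquad |z_j-z_k|\le B^{|j-k|}r_k,\tag{3.1}$$
$$\ell_j(z_k)\le\ell_k(z_k),\tag{3.2}$$
$$\ell_j(z_k)\le\ell_k(z_k)-\varepsilon r_k\quad\text{if }j<k.\tag{3.3}$$
Subfamilies of chains are chains. The function $\ell_k-\ell_j$ has Lipschitz constant 2 and is nonpositive at $z_j$, so
$$0\le\ell_k(z_k)-\ell_j(z_k)\le2B^{|j-k|}r_k.\tag{3.4}$$

**Lemma 3.1.** *For all $N\ge0$, $\varepsilon>0$, $B\ge1$ and $\delta>0$ there is a positive integer $L$ such that every $(\varepsilon,B)$-chain in $\mathbb R^N$ whose indices lie among $L$ consecutive integers has fewer than $\delta L$ members.*

**Proof.** We use induction on $N$. If $N=0$, the $\ell_k$ are constants. They are equal by (3.2), so $|S|\le1$ by (3.3), and any $L>1/\delta$ will do.

Let $N\ge1$, and let $L_0$ be the integer given by the lemma for $(N-1,\varepsilon,B,\delta/2)$. Call a chain *dense* if its indices lie among $L_0$ consecutive integers and it has at least $\delta L_0/2$ members. By the choice of $L_0$, there are no dense chains in $\mathbb R^{N-1}$.

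(i) We claim that for some $\eta>0$ the convex hull of the gradients of every dense chain in $\mathbb R^N$ contains a ball of radius $2\eta$.

Otherwise there is a sequence of dense chains for which the inradii of these hulls tend to zero. After shifting indices and passing to a subsequence, they have a common index set $S$. Fix $i\in S$ and, in each chain, replace $(z_k,r_k,\ell_k)$ by
$$\Big(\frac{z_k-z_i}{r_i},\ \frac{r_k}{r_i},\ \frac{\ell_k(z_i+r_i\,\cdot\,)-\ell_i(z_i)}{r_i}\Big).$$
This preserves the gradients and (3.1)–(3.3). By (3.1) and (3.4), we now have $B^{-L_0}\le r_k\le B^{L_0}$, $|z_k|\le B^{L_0}$ and $|\ell_k(0)|\le2B^{L_0}$. Hence a subsequence converges to a dense chain.

No $N+1$ gradients of the limit chain are affinely independent, since otherwise the inradii would stay away from zero. So all its differences $a_j-a_k$ lie in a subspace $H$ of dimension $N-1$. Project the points $z_k$ orthogonally onto $H$ and restrict the functions $\ell_k$ to $H$. The numbers $\ell_j(z_k)-\ell_k(z_k)$ do not change, and distances and gradient norms do not increase. This gives a dense chain in dimension $N-1$, a contradiction.

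(ii) Let $L=nL_0$, and suppose that a chain has $S\subset\{1,\dots,L\}$ and $|S|\ge\delta L$. It suffices to bound $n$ in terms of $N,\varepsilon,B,\delta$. All constants below depend only on these four numbers.

Split $\{1,\dots,L\}$ into $n$ blocks of length $L_0$. The blocks whose subchains are not dense contain at most $\delta L/2$ members in all, so at least $\delta n/2$ blocks carry dense subchains. Take an $\eta$-net of the unit ball, with $Q$ points. By (i), there is a point $\bar a$ of the net such that, for at least $\delta n/(2Q)$ blocks, the convex hull of the gradients of the block contains the ball with center $\bar a$ and radius $\eta$. Put
$$F(z)=\max_{j\in S}\ell_j(z)-\langle\bar a,z\rangle.$$
Let $k\in S$ lie in one of these blocks. For each $z$ there is a $j\in S$ in the same block with $\langle a_j-\bar a,z-z_k\rangle\ge\eta|z-z_k|$. By (3.2) and (3.4),
$$F(z)\ge\ell_j(z_k)-\langle\bar a,z_k\rangle+\eta|z-z_k|\ge F(z_k)-2B^{L_0}r_k+\eta|z-z_k|.$$
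Thus $F$ has a minimizer $\bar z$, and every such $k$ satisfies
$$|z_k-\bar z|\le Rr_k,\qquad R=2B^{L_0}/\eta.\tag{3.5}$$

(iii) Partition the unit ball into $Q'$ sets of diameter at most $\varepsilon/(2R)$, and let $\beta=\delta/(2QQ'L_0)$. There is a set $T\subset S$ with $|T|\ge\beta L$ whose members satisfy (3.5) and have their gradients in one set of the partition. Put $c_k=\ell_k(\bar z)$. For $j<k$ in $T$, (3.3) and (3.5) give
$$c_k-c_j=\ell_k(z_k)-\ell_j(z_k)-\langle a_k-a_j,z_k-\bar z\rangle\ge\varepsilon r_k/2.\tag{3.6}$$

(iv) Let $G=2/\beta$, and let $T'$ consist of those $i\in T$ that have a successor $i'$ in $T$ with $i'-i\le G$. At most $L/G$ gaps of $T$ exceed $G$, so $|T'|\ge\beta L/2-1$. For $i<j$ in $T'$, relations (3.2), (3.6) and (3.1) yield
$$\langle a_i-a_j,z_i-\bar z\rangle=\ell_i(z_i)-\ell_j(z_i)+c_j-c_i\ge c_{i'}-c_i\ge\varepsilon B^{-G}r_i/2.$$
By (3.5), $|a_i-a_j|\ge\varepsilon B^{-G}/(2R)$. The unit ball contains only a bounded number of points with this separation. This bounds $|T'|$, and hence $n$. □

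**Theorem 3.2.** *Let $f:\mathbb R^N\to\mathbb R$ be convex, and let $\{y^k\}$ be any sequence for which $\{g(y^k)\}$ is bounded. Let $\{t_k\}$ be a bounded sequence of positive numbers such that, for some constant $C$,*
$$t_k\le Ct_{k+1},\qquad|y^{k+1}-y^k|\le Ct_k\quad\text{for all }k.\tag{3.7}$$
*Let $1\le L_k\le k$ and $L_k\to\infty$. Then for each $\varepsilon>0$ the set*
$$E=\Big\{k:\ f(y^{k+1})-\max_{k-L_k<j\le k}\bar f(y^{k+1};y^j)\ge\varepsilon t_k\Big\}$$
*has density zero.*

**Proof.** We may assume that $C\ge2$ and that $|g(y^k)|\le M$, where $M>0$. To allow for large increases of $t_k$, we relabel the steps. Put $\nu_1=1$, and let $\nu_{k+1}-\nu_k$ be the least positive integer $s$ with $t_{k+1}\le C^st_k$. Since $\log_C(t_{k+1}/t_k)\ge-1$, we have
$$\nu_{k+1}-\nu_k\le2+\log_C(t_{k+1}/t_k).$$
Summing and using the boundedness of $\{t_k\}$, we get $\nu_n\le2n+O(1)$.

Let $j\ne k$ and $s=|\nu_j-\nu_k|$. Then $|j-k|\le s$, and $t_i\le C^st_k$ for all $i$ between $j$ and $k$ inclusive. Therefore
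$$t_j\le C^{3s}t_k,\qquad|y^{j+1}-y^{k+1}|\le sC^{s+1}t_k\le C^{3s}t_k.\tag{3.8}$$

Fix $\delta>0$ and take $L$ from Lemma 3.1 for $(N,\varepsilon/M,C^3,\delta)$. For $k\in E$ with $L_k\ge L$, attach to the index $\nu_k$ the triple
$$\big(y^{k+1},\ t_k,\ \bar f(\,\cdot\,;y^{k+1})/M\big).$$
The triples whose indices lie in a given block of $L$ consecutive integers form an $(\varepsilon/M,C^3)$-chain. Indeed, (3.1) is (3.8), and (3.2) is the subgradient inequality. If $j<k$ both contribute to the block, then $k-L_k<j+1\le k$, so $k\in E$ gives (3.3).

Each block thus contains fewer than $\delta L$ of these indices, and $|E\cap\{1,\dots,n\}|\le2\delta n+O(1)$. Since $\delta$ is arbitrary, $E$ has density zero. □

## 4. Convergence

We assume from now on that Algorithm 2.1 does not stop, and we denote by $K$ the set of serious iterations. As in [7], consider the condition
$$f(x^k)\ge f(\tilde x)\quad\text{for some }\tilde x\text{ and all }k.\tag{4.1}$$
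We say that the method *jams* if (4.1) holds and $\inf_ku^k|v^k|>0$. The first lemma follows the arguments of [7, Lemmas 3.1 and 3.2].

**Lemma 4.1.** (i) *If (4.1) holds, then $\sum_{k\in K}|v^k|<\infty$, $\{x^k\}$ converges and $\{y^k\}$ is bounded.*

(ii) *If the method does not jam, then*
$$f(x^k)\downarrow\inf f,\quad\text{and either } x^k\to\bar x\in X,\ \text{ or }\ X=\emptyset\text{ and }|x^k|\to\infty.\tag{4.2}$$

**Proof.** (i) The descent test gives $\sum_{k\in K}|v^k|\le[f(x^1)-f(\tilde x)]/m_L$. By (2.4), $\langle p^k,\tilde x-x^k\rangle\le\tilde\alpha^k$. For $k\in K$, (2.2) then yields
$$|x^{k+1}-\tilde x|^2\le|x^k-\tilde x|^2+2\tilde\alpha^k/u^k+|d^k|^2\le|x^k-\tilde x|^2+2|v^k|/u_{\min}.$$
So $\{x^k\}$ has a cluster point $\bar x$. This point also satisfies (4.1), and the same inequality with $\tilde x=\bar x$ shows that $x^k\to\bar x$.

If $k=1$ or $k-1\in K$, then $y^k=x^k$, and (2.1) gives $w^k\le|g(x^k)|^2/(2u_{\min})$. After a null step $\lambda^k$ remains feasible in (2.1) and $u^{k+1}\ge u^k$, so $w^{k+1}\le w^k$. Hence $\{w^k\}$ is bounded, by the local boundedness of $\partial f$. Since $u_{\min}|d^k|^2/2\le w^k$, the sequence $\{y^k\}$ is bounded too.

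(ii) Suppose (4.1) holds. Since $v^k\ne0$ and the method does not jam, $u^k|v^k|\to0$ along a subsequence. There $p^k\to0$ and $\tilde\alpha^k\to0$ by (2.2), so (2.4) gives $\bar x\in X$.

If (4.1) holds for no $\tilde x$, then $f(x^k)\downarrow\inf f$. Moreover, there is neither a minimizer nor a cluster point of $\{x^k\}$, because either would satisfy (4.1). □

**Lemma 4.2.** *If the method jams, then there are constants $M\ge\sigma>0$ and $\Gamma\ge1$ such that for all $k$*
$$|g^k|\le M,\qquad u^k|d^k|\le M,\qquad u^k|v^k|\ge\sigma^2,\tag{4.3}$$
$$u^{k+1}\le\Gamma u^k,\qquad\sum_{i\in K}1/u^i<\infty.\tag{4.4}$$

**Proof.** The subgradients are bounded by Lemma 4.1(i), and $-u^kd^k=p^k$ is a convex combination of them. Together with the definition of jamming, this gives (4.3). Next,
$$f(y^{k+1})-f(x^k)\le\langle g^{k+1},d^k\rangle\le M^2/u^k,$$
so $-\rho^k\le M^2/\sigma^2$. By (2.6) we may take $\Gamma=\max\{\gamma,2+2M^2/\sigma^2\}$. Finally, $1/u^k\le|v^k|/\sigma^2$, which is summable over $K$. □

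The main theorem now follows from Theorem 3.2.

**Theorem 4.3.** *If Algorithm 2.1 satisfies (2.7) and (2.8), then it does not jam, and hence (4.2) holds. In particular, this is true for each of Rules A–D with growing memory.*

**Proof.** Suppose that the method jams, and put $t_k=1/u^k\le1/u_{\min}$. By (4.4), $t_k\le\Gamma t_{k+1}$. For $k\ge2$ the vector $y^k-x^k$ is $0$ or $d^{k-1}$, so
$$|y^{k+1}-y^k|\le|d^k|+|d^{k-1}|\le M(1+\Gamma)t_k,$$
and also $|y^2-y^1|\le Mt_1$. Thus Theorem 3.2 applies. If $\rho^k<m_R$, then (2.8), (2.5) and (4.3) give
$$f(y^{k+1})-\max_{k-L_k<j\le k}\bar f(y^{k+1};y^j)\ge e^k\ge(1-m_R)\sigma^2t_k.$$
Hence $\{k:\rho^k<m_R\}$ has density zero.

Divide the iterations into consecutive groups of $q$, and call a group *good* if $\rho^k\ge m_R$ throughout it. All but $o(n)$ of the first $n$ groups are good. A good group starts at some $k\in K$, and $u^k\to\infty$ along $K$ by (4.4). So, with finitely many exceptions, (2.7) gives $u^{k+q}\le\theta u^k$ for good groups. For every group, $u^{k+q}\le\Gamma^qu^k$. It follows that
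$$\log u^{nq+1}\le n\log\theta+o(n)\to-\infty,$$
which contradicts $u^k\ge u_{\min}$. □

**Remark 4.4.** A small $|v^k|$ says little about optimality when $u^k$ is very large. A suitable stopping test is $u^k|v^k|\le\varepsilon_s$, which bounds both $|p^k|$ and $\tilde\alpha^k$ in (2.4). Under the assumptions of Theorem 4.3, this test is eventually met if $X\ne\emptyset$ and $\varepsilon_s>0$.

## 5. Modifications and extensions

We first drop (2.7) and (2.8) and assume instead, as in [7], that $|J^k|\le M_g$ for all $k$. Step 4 permits $M_g=N+2$.

**Lemma 5.1.** *If $|J^k|\le M_g$ for all $k$ and the method jams, then the number of consecutive null steps is bounded.*

**Proof.** Take the constants of Lemma 4.2, and put
$$c=\frac{(1-m_L)^2\sigma^4}{8M^2},\qquad n=\Big\lceil\frac{4M^2(\Gamma+M_g\Gamma^2+1)}{c}\Big\rceil .$$
Consider a run of consecutive null steps with center $x$. Write $\alpha_j=f(x)-\bar f(x;y^j)$ and $W^k=u^kw^k=|p^k|^2/2+u^k\tilde\alpha^k$.

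(i) The center is an earlier trial point, so $|g(x)|\le M$. For each $k$ in the run,
$$\alpha_{k+1}\le\langle g^{k+1}-g(x),d^k\rangle\le2M^2/u^k.\tag{5.1}$$
Suppose that $k$ is not the first iteration of the run. Then $u^k\alpha_k\le2\Gamma M^2$, and (2.3) with $j=k$ gives $u^k|v^k|\le(2\Gamma+1)M^2$. From (2.2) and the equality case of (2.3) we obtain
$$W^k\le4\Gamma M^2,\qquad u^k\alpha_j\le4\Gamma M^2\quad\text{for }j\in\hat J^k.\tag{5.2}$$

(ii) We use the standard dual estimate for a null step (cf. [6]). By (2.2) and (2.5),
$$\langle g^{k+1}-p^k,p^k\rangle+u^k(\alpha_{k+1}-\tilde\alpha^k)=-(1-\rho^k)u^k|v^k|\le-(1-m_L)\sigma^2 .$$
In the next dual problem, take the multipliers $(1-\mu)\lambda^k$ together with the multiplier $\mu=(1-m_L)\sigma^2/(4M^2)$ for the index $k+1$. Let $j(k)$ maximize $\alpha_j$ over $\hat J^k\cup\{k+1\}$. Since $|g^{k+1}-p^k|\le2M$,
$$\begin{aligned}W^{k+1}&\le W^k-\mu(1-m_L)\sigma^2+2\mu^2M^2+(u^{k+1}-u^k)\alpha_{j(k)}\\&=W^k-c+(u^{k+1}-u^k)\alpha_{j(k)}.\end{aligned}\tag{5.3}$$

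(iii) Discard the first iteration of the run and divide the rest into windows $\{a,\dots,b-1\}$ with $b=a+n$, ignoring an incomplete last window. We sum (5.3) over a window.

If $j(k)\le a$, then $j(k)\in\hat J^k\cap J^a$ by Step 4. Fix such an index $j$, and let $k^*$ be the last $k$ of the window with $j(k)=j$. The weights are nondecreasing, so the terms $(u^{k+1}-u^k)\alpha_j$ with $j(k)=j$ add up to at most $u^{k^*+1}\alpha_j$. By (5.2) this is at most $4\Gamma^2M^2$. There are at most $M_g$ such indices.

The terms with $j(k)>a$ add up to at most $u^b\max_{a<i\le b}\alpha_i$. Since $W^b\ge0$,
$$nc\le4\Gamma M^2+4M_g\Gamma^2M^2+u^b\max_{a<i\le b}\alpha_i .$$
By the choice of $n$, some $i$ with $a<i\le b$ has $\alpha_i\ge4M^2/u^b$. Mark one such $i$ for each window.

(iv) Let $i$ be marked for the window above, and let $j$ be marked for a later one. Then $\alpha_j\le2M^2/u^b$ by (5.1). The inequality $\bar f(y^i;y^j)\le\bar f(y^i;y^i)$ gives
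$$\langle g^i-g^j,y^i-x\rangle\ge\alpha_i-\alpha_j\ge2M^2/u^b.$$
Since $|y^i-x|\le M/u^a$ and $u^b\le\Gamma^nu^a$, we get $|g^i-g^j|\ge2M\Gamma^{-n}$. These subgradients lie in a ball of radius $M$, so a comparison of volumes leaves at most $(1+\Gamma^n)^N$ windows. The run therefore has at most $n(1+\Gamma^n)^N+n$ steps. □

**Theorem 5.2.** *Suppose that $|J^k|\le M_g$ for all $k$ in Algorithm 2.1.*

(i) *If $K$ is finite, then the last center minimizes $f$.*

(ii) *If $\{u^{k+1}:k\in K\}$ is bounded, then (4.2) holds.*

**Proof.** In case (i) there is an infinite run of null steps, so Lemma 5.1 excludes jamming and Lemma 4.1(ii) applies. In case (ii), suppose that the method jams. By Lemma 5.1 and (4.4), $K$ is infinite and $\{u^k\}$ is bounded. This contradicts $\sum_{k\in K}1/u^k<\infty$. □

We turn to trust regions. Let $D\subset\mathbb R^N$ be closed and convex, let $x^1\in D$, and let $\|\cdot\|$ be any norm. Replace (1.1) by
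$$y^{k+1}\in\operatorname{Argmin}\{\hat f^k(x):\ x\in D,\ \|x-x^k\|\le1/u^k\},\tag{5.4}$$
and keep the definitions of $d^k$, $v^k$, $\rho^k$, $e^k$ and Steps 2 and 3. Rule B now divides the radius by $\gamma$ after each failure and doubles it, up to a maximum, after each success.

**Theorem 5.3.** *If the method based on (5.4) satisfies (2.6), (2.7) and (2.8), then either it stops at a minimizer of $f$ on $D$, or $f(x^k)\downarrow\inf_Df$. The active linearizations need not be retained, and the radii need not be monotone at null steps.*

**Proof.** Since $x^k$ is feasible in (5.4), $v^k\le0$. Suppose that $\tilde x\in D$ and $f(x^k)\ge f(\tilde x)+\Delta$ with $\Delta>0$. Put $R_k=\|x^k-\tilde x\|$ and $\tau_k=1/(u^kR_k)$. The point $x^k+\min\{1,\tau_k\}(\tilde x-x^k)$ is feasible in (5.4). As $\hat f^k\le f$ and $f$ is convex,
$$|v^k|\ge\Delta\min\{1,\tau_k\}.\tag{5.5}$$
In particular, the method stops only at a minimizer.

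If it does not stop and $\lim_k f(x^k)>\inf_Df$, then one pair $(\tilde x,\Delta)$ serves for all $k$. The descent test gives $\sum_{k\in K}|v^k|<\infty$, so $\sum_{k\in K}\tau_k<\infty$. Since $R_{k+1}\le(1+\tau_k)R_k$ for $k\in K$, the sequences $\{x^k\}$ and $\{y^k\}$ are bounded.

Now (5.4) and (5.5) give (4.3), and (4.4) follows as in Lemma 4.2. The proof of Theorem 4.3 derived a contradiction from (4.3), (4.4) and (2.5)–(2.8) without using the form of the subproblem, so it applies here. □

## 6. Relations with other methods

Conclusion (4.2) is that of [7, Theorem 3.6]. There the variation test ensures that the weights can be unbounded only if $|p^k|+\tilde\alpha^k$ vanishes along a subsequence, and this argument works for both selection and aggregation. Theorem 4.3 replaces the test by (2.7) and (2.8). Theorem 5.2(i) and Example 7.1 below show that without the test the two storage strategies are no longer interchangeable.

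For nondecreasing weights, the condition of [4] quoted in Section 1 implies $\sum_k1/u^k=\infty$. It therefore fails along every infinite run of null steps of Rules A–C (with $\gamma>1$ in Rule B). Theorem 5.2(i) needs no divergent series.

Among trust region methods, that of Linderoth and Wright [9] scales its ratio by the radius, so that small radii cease to be reduced away from the solution set. Apkarian, Noll and Ravanbod [1] treat nonconvex functions and reduce the radius only when a second ratio is large. If a convex $f$ serves as its own ideal model, their radius is never reduced. They also show that the classical argument based on the Cauchy point fails for a convex polyhedral function. By Theorem 5.3, the classical radius update itself is valid for convex $f$, provided that the model has growing memory and is minimized exactly.

The bounds of Díaz and Grimmer [3], Liao and Zheng [8] and Monteiro and Zhang [10] are independent of the dimension, and concern weights that are prescribed or safeguarded. Example 7.3 shows that no such bound exists for Rule B with $\gamma=10$.

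Part (iv) in the proofs of Lemmas 3.1 and 5.1 expresses the principle that a convex function is nearly conical about a given point at most scales. This principle is familiar from quantitative differentiation (see Cheeger [2]). In Lemma 3.1 no such point is given in advance, and the induction on the dimension serves to find one.

## 7. Examples

The examples below are analytic. In all of them $u_{\min}=1$, and $m_L\in(0,\frac12)$ is arbitrary. The second is self-similar, like Wolfe's example for steepest descent [14]. The third reveals one new direction per step, in the manner of Nemirovski and Yudin [11].

**Example 7.1 (aggregation).** Replace Step 4 by the aggregation of [7, Section 4] with least storage:
$$\hat f^{k+1}(x)=\max\{\hat f^k(y^{k+1})+\langle p^k,x-y^{k+1}\rangle,\ \bar f(x;y^{k+1})\}.$$
Apply Rule A to
$$f(s,z)=|s|/10+h(z),\qquad h(z)=\max\{z,\,-z,\,-3z-\tfrac14\},$$
with $x^1=(1,0)$, $g^1=(\frac1{10},1)$ and $u^1=1$. The only minimizer is the origin. We show that every step is null.

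While the center is $x^1$, the trial points are $y^{k+1}=(1-1/(10u^k),z^{k+1})$, and the models have the form $s/10+\hat h^k(z)$. The first iteration has $z^2=-1$, $|v^1|=1.01$ and $e^1=3.75$. It is null, and $u^2=750/101$. Then $\hat h^2(z)=\max\{z,-3z-\frac14\}$ and $z^3=-1/16$. So the following relations hold for $k=2$:
$$\zeta:=|z^{k+1}|\le\tfrac1{16},\qquad\hat h^k(z^{k+1})=-\zeta,\qquad r:=u^k\zeta\in[0.3,0.7].\tag{7.1}$$

Assume (7.1) for some $k$. Since $h(z)=|z|$ for $|z|\le\frac18$, we have $e^k=2\zeta$ and $u^k|v^k|=r+0.01$. Hence $1-\rho^k=2r/(r+0.01)>1$, and the step is null. By symmetry we may suppose that $z^{k+1}=-\zeta$. Then
$$\hat h^{k+1}(z)=\max\{-\zeta+r(z+\zeta),\,-z\}.$$
Its kink is at $\zeta'=\zeta(1-r)/(1+r)<\zeta$, where its value is $-\zeta'$. Moreover,
$$r':=u^{k+1}\zeta'=\frac{4r}{r+0.01}\cdot\frac{r(1-r)}{1+r}.$$
For $r\in[0.3,0.7]$ the first factor lies in $[3.8,4]$. The second is concave, exceeds $0.12$ at both endpoints, and is at most $3-2\sqrt2<0.172$. Thus $r'\in[0.3,0.7]$. In particular $-r'\in[-1,r]=\partial\hat h^{k+1}(\zeta')$, so $z^{k+2}=\zeta'$, and (7.1) holds for $k+1$.

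All the ratios $u^{k+1}/u^k$ are below 10 here, so the bound $u^{k+1}\le10u^k$ of [7] would not prevent the failure.

**Example 7.2 (fixed memory).** Fix $L\ge1$, and let $J^{k+1}$ consist of $\hat J^k$ and the $L$ latest indices. Apply Rule C to
$$f(s,z)=|s|+\max\{z,-Az\},\qquad A=2^{2L+1}-1,$$
with $u^1=2^L$ and $x^1=(1+z^1,z^1)$, where $z^1=2(2^L-1)/u^1$.

The method runs in cycles. A cycle starts with a stepsize $t=1/u^k\le2^{-L}$ and a center $(1+z,z)$ with $z=2(2^L-1)t$. The model then consists of copies of $s+z$ and, except in the first cycle, of $s-Az$ as its latest linearization.

The next $L$ steps have direction $-(1,1)$ and stepsizes $t,2t,\dots,2^{L-1}t$. They stay in the region $z>0$, where $s-Az$ is inactive and $\rho^k=1$. They end at $z=(2^L-1)t$, and by then $s-Az$ has been dropped.

The following step has stepsize $2^Lt$ and trial point $(1-t,-t)$. For it $|v^k|=2^{L+1}t$ and $e^k=(A+1)t$, so $1-\rho^k=2^L$. This step is null, restores $s-Az$, and multiplies the weight by $2^{L+1}$. A new cycle begins with $t/2$ in place of $t$.

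Hence $x^k\to(1,0)$, whereas $X=\{0\}$. So even for one fixed rule and $N=2$, no constant can replace $L_k$ in Theorem 4.3. The example also shows that the boundedness assumption of Theorem 5.2(ii) cannot be omitted.

**Example 7.3 (dimension).** Let $1\le n\le\infty$. Suppose that vectors $b_j$, $1\le j<n+2$, in a Hilbert space $H$ satisfy
$$|b_k|\le1,\qquad\langle b_k,b_{k+1}\rangle\le-0.4,\qquad\langle b_k,b_j\rangle\ge-0.2\quad\text{for }j\ge k+2.\tag{7.2}$$
Put $t_j=10^{-j}$ and $A=\max\{7,1/m_L\}$. On $\mathbb R\times H$ define
$$\ell_1(s,z)=As+\langle b_1,z\rangle,\qquad\ell_j(s,z)=s/2+\langle b_j,z\rangle-t_j\quad(j\ge2),$$
and $f=\max\{-A,\sup_j\ell_j\}$. This function has Lipschitz constant $A+1$, it attains its minimum $-A$ at $(-2A,0)$, and $f(0)=0$.

Apply Rule B with $\gamma=10$, $x^1=0$, $g^1=\nabla\ell_1$ and $u^1=10$. We claim that, whatever is selected at Step 4, the first $n$ steps are null, with $y^{k+1}=-t_k\nabla\ell_k$ and $\bar f(\,\cdot\,;y^{k+1})=\ell_{k+1}$.

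For $k=1$ we have $\ell_1(y^2)\le-t_1A^2$ and $\ell_2(y^2)\ge t_1(0.3-A/2)$, while $\ell_j(y^2)\le t_1(0.2-A/2)$ for $j\ge3$. Thus $f=\ell_2$ near $y^2$, and $\rho^1\le1/(2A)<m_L$.

For $k\ge2$ and $y=-t_k\nabla\ell_k$, (7.2) gives
$$\frac{\ell_j(y)}{t_k}\ \begin{cases}\le-2.5,&j<k,\\ \in[-2.25,-1.25],&j=k,\\ \ge0.05,&j=k+1,\\ \le-0.05,&j>k+1.\end{cases}$$
The first two lines show that $\hat f^k=\ell_k$ near $y$, so $y^{k+1}=y$. All four together show that $f=\ell_{k+1}>0$ near $y$, so the step is null. This proves the claim.

If $a_1,a_2,\dots$ are unit vectors with $|\langle a_i,a_j\rangle|\le1/20$ for $i\ne j$, then $b_k=(a_k-a_{k+1})/\sqrt{2.1}$ satisfies (7.2). An orthonormal sequence in $\ell^2$ gives $n=\infty$. Then the method never leaves its nonoptimal starting point, even if all linearizations are kept.

In $H=\mathbb R^{N-1}$, take normalized random sign vectors. By Hoeffding's inequality a given pair violates the bound with probability at most $2\exp(-(N-1)/800)$, so $\lfloor\exp((N-1)/1600)\rfloor$ suitable vectors exist. For large $N$ this gives
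$$n=\lfloor\exp((N-1)/1600)\rfloor-2$$
consecutive null steps. The initial objective gap equals $A$, and the Lipschitz constant and the distance to $X$ are bounded independently of $N$.

## 8. Conclusions

For convex functions on $\mathbb R^N$, a bundle method needs no test for raising the weight at null steps, provided that its memory grows and that its weights satisfy Step 5 and recover after successful steps. In particular, formula (1.2) with a positive lower bound is by itself a globally convergent weight rule under growing memory. Theorem 4.3 does not extend to fixed memory or to Hilbert space.

Our convergence results are asymptotic. We give no rate and have made no numerical comparisons, and Example 7.3 shows that removing the safeguard can be very costly in high dimension. We do not know whether (2.7) can be replaced in Theorem 4.3 by the requirement that serious steps never increase the weight.
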